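# A Dichotomy for Multiplicative Factorization and Exact Inference in Bayesian Networks with Hereditary Local Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative Factorization (MF) speeds up inference in sparse Bayesian Networks (BNs), but it has been developed one local model at a time. We consider any family of local models over variables of bounded domain size that is closed under summing out a cause. We prove that its cut rank on $n$ causes is either polynomially bounded or at least $2^{\lfloor n/9\rfloor}$ for every $n$. In the first case, MF gives junction trees of polynomial size for all BNs whose unmoralized skeleton has bounded treewidth. In the second case, inference has no arithmetic circuits of polynomial size even on a forest with one finding, unless the permanent has subexponential border complexity. A set of NIN-AND tree topologies falls in the first case exactly when its number of terminal gates is bounded.

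**Keywords:** Bayesian networks, causal independence models, multiplicative factorization, NAT models, treewidth, arithmetic circuits.

## 1. Introduction

A local model encodes a large Conditional Probability Table (CPT) with few parameters. An MF rewrites the CPT as a product of real potentials with auxiliary variables summed out, so that inference can avoid moralization. MFs are known for noisy-MAX [2, 3] and several other models [4]. Xiang and Jin [1] constructed one for multi-valued NIN-AND Tree (NAT) models and observed large savings on sparse BNs. Their work raises a general question: for which local models does a sparse skeleton guarantee efficient inference, and can another method succeed where MF fails?

The closest earlier results give sufficient conditions. Rosenkrantz et al. [5] obtain polynomial inference at bounded unmoralized treewidth for $r$-symmetric CPTs, and show that relaxing their conditions can cause intractability. Yin and Zhang [6] give an algorithm for regular symmetric functions. The lower bounds of [7, 8] restrict the graph and leave the tables arbitrary.

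We answer the question for every family that has bounded domain sizes and is closed under summing out a cause. The main contributions are as follows.

1. The cut rank of the family is polynomial or exponential (Theorem 1). This is unconditional.
2. If it is polynomial, MF gives junction trees of polynomial size at every fixed skeleton treewidth (Theorem 2).
3. If it is exponential, polynomial-size arithmetic circuits for inference at skeleton treewidth 2 would give the permanent subexponential border complexity (Theorem 4).

The third result is the main one. No explicit table is available from which to build a reduction, so the reduction has to be extracted from rank alone (Theorem 3).

Sec. 2 gives definitions, Sec. 3 proves the rank gap, and Sec. 4 constructs the MF. Sec. 5 proves the structural theorem, from which Sec. 6 derives hardness. Sec. 7 classifies NAT topologies.

## 2. Hereditary Families of Local Models

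### 2.1. Local Models and Networks

Fix $q\ge2$. A *local model* is a CPT $P(e|c_1,\dots,c_n)$ whose variables each have between 2 and $q$ values.

**Definition 1.** *A family $\mathcal M$ of local models is* **hereditary** *if $\sum_{c_i}\pi(c_i)P(e|c_1,\dots,c_n)$ belongs to $\mathcal M$ for every member $P$, cause $c_i$ and prior $\pi$.*

*A value of $e$ and a set $A$ of causes turn $P$ into a matrix, with rows indexed by the values of $A$ and columns by those of the other causes. The* **cut rank** *$r(n)$ of $\mathcal M$ is the largest rank of such a matrix over members with at most $n$ causes.*

Summing out a cause is how a leak arises, and every family generates a hereditary one. Cut rank limits MF: auxiliary variables that, together with $e$, separate $A$ from the other causes need at least as many joint values as the rank across $A$.

**Example 1.** *Leaky noisy-MAX is hereditary with $r(n)\le2$. Without heredity, intermediate growth rates are easily obtained by padding arbitrary CPTs with irrelevant causes.*

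In an *$\mathcal M$-modeled BN*, each CPT is a member of $\mathcal M$ or an explicit table. Variables that occur only in explicit tables may have any domain size. The *size* $N$ counts nodes, links and explicit entries. The *skeleton* is the DAG with directions dropped.

**Definition 2.** *A* **one-finding network** *consists of a forest with explicit tables, in which each node has at most one parent, and one further observed node $e$ with a CPT from $\mathcal M$. Its* **network polynomial** *[9] is the probability of the finding as a polynomial in the explicit entries.*

Its skeleton has treewidth at most 2. Arithmetic circuits may use arbitrary complex constants, and may depend on the graph and on the CPT of $e$. Requiring correctness only on normalized tables changes circuit size at most polynomially. Indeed, one pass towards the roots normalizes generic tables, and divisions can be eliminated [10].

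The *border complexity* of a polynomial is the least $s$ such that it lies in the closure of the polynomials with circuits of size $s$ [11]. Our hardness result uses an exponential form of the border version of Valiant's conjecture [11, 12]. It is unproved.

**Hypothesis P.** *For some $\varepsilon>0$, the border complexity of the $m\times m$ permanent is not $O(2^{\varepsilon m})$.*

### 2.2. Classes of Polynomials

For a finite set $R$, let $V_R$ be the space of complex multiaffine polynomials in the variables $z_r$ ($r\in R$). Write $z^J=\prod_{r\in J}z_r$, $\partial_J=\prod_{r\in J}\partial_r$ and $\binom n{<d}=\sum_{i<d}\binom ni$.

A *covector* $u=(u_I)_{I\subseteq Q}$ on $Q\subseteq R$ maps $p=\sum_{I\subseteq Q}z^Ip_I$ to $up=\sum_Iu_Ip_I\in V_{R\setminus Q}$. The *rank of $p$ across $Q$* is the dimension of the span of the $p_I$. We say that $p$ *shatters* $Q$ if no nonzero covector on $Q$ kills $p$.

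**Definition 3.** *A* **class** *$Y$ assigns to each finite $R$ a Zariski-closed cone $Y_R\subseteq V_R$. It is closed under renaming variables, applying a linear map to a factor $\mathrm{span}(1,z_r)$, and setting a variable to zero.*

*It is* **rich** *if its members shatter arbitrarily large sets, and* **poor** *otherwise. It is* **thin** *if $\dim Y_R$ is polynomially bounded in $|R|$.*

A class is therefore closed under substituting constants and extracting coefficients. Its equations are defined over a countable field $F_0$, and we allow points over any extension of $F_0$.

Let $Y^{\mathcal M}$ be the Zariski closure of the scalar multiples of

$$\sum_{c_1,\dots,c_n}P(e^j|c_1,\dots,c_n)\prod_i\big(\alpha_i(c_i)+\beta_i(c_i)z_i\big),\tag{1}$$

where $P\in\mathcal M$, $e^j$ is a value of $e$, and $\alpha_i,\beta_i$ are complex vectors. If $\mathcal M$ is hereditary, then $Y^{\mathcal M}$ is a class, since multiples of priors are Zariski dense among the vectors $\alpha_i$.

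## 3. On the Growth of Cut Rank

Prop. 1 is a linear form of the Sauer–Shelah lemma [13]. It is a version of the cone-closed basis theorem of Forbes, Ghosh and Saxena [14].

**Proposition 1.** *Let $f$ be a vector over a field with commuting derivations $\partial_1,\dots,\partial_n$, with $\partial_j^2f=0$ for all $j$. Then the span of the vectors $\partial_Jf$ has a basis $\{\partial_Jf:J\in\mathcal D\}$ with $\mathcal D$ closed under subsets.*

Proof: Order sets by $\sum_{j\in J}2^j$. Put $J$ in $\mathcal D$ if $\partial_Jf$ is not a combination of earlier vectors. If $J\notin\mathcal D$ and $j\notin J$, applying $\partial_j$ to such a combination shows that $J\cup\{j\}\notin\mathcal D$. $\square$

**Corollary 1.** *If a subspace of $V_A$ has dimension above $\binom{|A|}{<d}$, then for some $d$-set $S\subseteq A$, a substitution of constants for $A\setminus S$ maps it onto $V_S$. Hence a polynomial whose rank across $A$ exceeds $\binom{|A|}{<d}$ shatters a $d$-set $S\subseteq A$, even after such a substitution.*

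Proof: Let $f=(f_1,\dots,f_\rho)$ be a basis. The vectors $\partial_Jf$ have rank $\rho$ at $z=0$, and hence over the rational functions. So $|\mathcal D|=\rho$, and $\mathcal D$ contains all subsets of some $d$-set $S$. Substitute from a point where the vectors $\partial_If$ ($I\subseteq S$) remain independent. $\square$

**Proposition 2.** *Every class $Y$ is thin or satisfies $Y_R=V_R$ for all $R$.*

Proof: Suppose $Y_S\ne V_S$ for $|S|=d$. If $\dim Y_R>\binom{|R|}{<d}$, apply Corollary 1 to the tangent space at a smooth point of a largest component. The resulting linear map $Y_R\to Y_S$ has differential onto $V_S$. This forces $Y_S=V_S$, a contradiction. $\square$

We can now exclude intermediate growth.

**Theorem 1.** *Let $\mathcal M$ be hereditary. If $Y^{\mathcal M}$ is poor, then $r(n)$ is polynomially bounded. If it is rich, then $r(n)\ge2^{\lfloor n/9\rfloor}$ for every $n$.*

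Proof: Write $Y=Y^{\mathcal M}$, and first let $Y$ be poor. Take a member of $\mathcal M$ with rank $\rho$ across $A$. Encode the values of each cause $c_i\in A$ by monomials $1,z_{i,1},z_{i,2},\dots$, and apply Prop. 1 to a basis of the column space. This gives $\rho$ sets, each with at most one variable per cause. Let $m$ be their largest size, and fix a point where the corresponding vectors are independent.

Select one variable per cause of $A$. Replace each such cause by two functionals, namely evaluation at the point and the selected derivative. The remaining rank is at least the number of sets in $\mathcal D$ made of selected variables. One selection gives at least $2^m$, and a random selection gives at least $\rho q^{-m}$ on average. So rank $\rho^{1/b}$ is retained, where $b=1+\log_2q$.

Repeating on the other side gives a polynomial (1) of rank at least $\rho^{1/b^2}$. By Corollary 1, $\rho$ is polynomially bounded.

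Next let $Y$ be rich. Let $w(m)$ be the least $|B|$ such that some $p\in Y_{S\cup B}$ shatters an $m$-set $S$. Members of $Y$ in $n$ variables have ranks at most $r(n)$, so it suffices to prove $w(m)\le8m$. By Prop. 2, we may assume that $Y$ is thin.

Substitution for $B$ defines a map $\mathbb C^B\to Y_S$ whose image spans $V_S$. The closure $X$ of the image is irreducible. Choose $\dim X$ variables whose Jacobian columns are independent at some point, and fix the other variables at that point. The image is still dense in $X$. Hence $w(m)\le\dim Y_S$, which is polynomial in $m$.

Suppose $w(m_0)>8m_0$. Define

$$t_0=8,\qquad t_{j+1}=\lfloor2^{t_j}/(3t_j)\rfloor,\qquad m_{j+1}=t_jm_j,$$

so that $t_j=8,10,34,\dots$ We claim $w(m_j)>t_jm_j$ for all $j$. If this first fails at $j+1$, some $p$ shatters a set $S$ of size $m_{j+1}$ with $|B|\le t_{j+1}t_jm_j$. Its rank across $B$ is

$$2^{t_jm_j}\ge(3t_jt_{j+1})^{m_j}>\binom{|B|}{<m_j}.$$

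Corollary 1, applied to $B$, gives $w(m_j)\le|S|=t_jm_j$. This contradiction proves the claim.

For large $j$ we have $m_{j+1}\le t_j^2$, whereas $w(m_{j+1})>t_{j+1}$ is exponential in $t_j$. This contradicts the polynomial bound on $w$. $\square$

## 4. MF of Families with Polynomial Cut Rank

Prop. 3 is the hierarchical tensor decomposition [15], with a construction suited to CPTs.

**Proposition 3.** *Place the variables of a real table $T$ at the leaves of a tree of maximum degree 3. If $T$ has rank at most $\rho$ across every edge, it has an MF with one potential per node and one auxiliary variable of at most $\rho$ values per edge.*

Proof: Root the tree at a leaf. For any other node $t$, let $T(\alpha)$ be the result of summing out the variables below $t$ against a product distribution $\alpha$. Choose at most $\rho$ distributions $\alpha_{t,k}$ whose results form a basis of the span of all $T(\alpha)$. If $t$ has children $t',t''$, define its potential by

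$$T(\alpha_{t',i}\otimes\alpha_{t'',j})=\sum_kf_t(i,j,k)\,T(\alpha_{t,k}).$$

Treat a node with one child likewise, and use point masses at a leaf. The root receives the potential $T(\alpha_{t,k})$ of its child $t$. Successive substitution of these identities recovers $T$. $\square$

Since the tree is arbitrary, it can be chosen to fit the network.

**Theorem 2.** *If $r(n)$ is polynomially bounded, every $\mathcal M$-modeled BN of size $N$ and skeleton treewidth $w\ge1$ has an MF with a junction tree of total size $N^{O(w)}$.*

Proof: Take a tree decomposition of width $w$, maximum degree 3 and polynomial size. Give each pair $(v,c)$, where $c$ is $v$ or a parent of $v$, its own leaf whose bag contains both.

Factorize the CPT of $v$ by Prop. 3 along the subtree joining its leaves. All bags of that subtree contain $v$. Add each auxiliary variable to the two bags of its edge. The result is a junction tree. Each cluster has at most $w+1$ original and $3(w+1)$ auxiliary variables, each with at most $\max(N,q\,r(N))$ values. $\square$

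Propagation in this junction tree gives exact posteriors. The potentials can be found with an oracle that evaluates a local model under independent priors on its causes. With high probability, random product distributions supply both the bases in Prop. 3 and enough tests to solve its linear systems. This takes polynomially many oracle calls and arithmetic operations.

## 5. Derived Classes

### 5.1. Overview

We aim to show that a rich class can simulate many independent equality constraints. We extract one constraint at a time while keeping the remainder rich.

The *array* of $p\in V_{R\cup A\cup B}$ is the matrix whose entry $H_{ab}\in V_R$ is the coefficient of $z_az_b$, for $a\in A$ and $b\in B$. A possibly infinite matrix over $V_R$ is a *$Y$-array* if its finite submatrices lie in the Zariski closure of the arrays of members of $Y$. This property survives scaling of rows and columns. The coefficients of a fixed monomial $z^J$ in the entries form a scalar matrix, called a *coordinate* of the array.

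**Definition 4.** *The class $kY$ is the closure of the sums of $k$ members of $Y$. The* **derived class** *$Y'$ consists of all $v$ such that $\mathrm{diag}(v,\dots,v)$ is a $Y$-array for every size.*

Both are classes defined over $F_0$. Both are thin if $Y$ is, since $Y'_R$ lies in the closure of a linear image of $Y_{R\cup\{a,b\}}$. If $H$ is a $Y$-array and $u$ is a covector on $Q$, then $uH$ is a $2^{|Q|}Y$-array.

**Theorem 3.** *If $Y$ is thin and rich, then $(kY)'$ is rich for some $k$.*

The proof occupies this section. We show that each source of infinite rank in an array produces members of a derived class. If those classes are all poor, one covector removes all the sources, and this contradicts richness.

Prop. 4 recognizes members of a derived class, and Prop. 5 supplies the covector. Both hold over any algebraically closed extension $\mathbb K$ of $F_0$.

**Proposition 4.** *Let $(H_{ij})_{i,j\ge1}$ be a $Y$-array with $H_{ij}=0$ for $i<j$. Then $H_{ii}\in Y'$ for all but finitely many $i$.*

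Proof: Scale entry $(i,j)$ by $t^{i-j}$ and specialize $t$ to 0. Thus the diagonal part is a $Y$-array. The Zariski closures of $\{H_{ii}:i\ge m\}$ stabilize at a set $X$. Taking closures one position at a time shows that every diagonal matrix with entries in $X$ is a $Y$-array. Hence $X\subseteq Y'$. $\square$

**Proposition 5.** *For a thin class $Y$ and an integer $d$, there is an $m$ with the following property. Let $H$ be a $Y$-array over $V_R$, let $W$ be the span of its entries, and let $Q\subseteq R$ have size $m$. Then some nonzero covector on $Q$ kills every $v\in W$ that shatters no $d$-set. If $W$ has a basis over a subfield $F$, the covector can be chosen over $F$.*

Proof: Let $\delta=\dim Y_Q$. A member of $Y_{Q\cup A\cup B}$ defines a polynomial map $\Phi$ into $Y_Q$, whose components generate a field of transcendence degree at most $\delta$. By the chain rule, every $\partial_a\partial_b\Phi$ is a combination of the first and second derivatives of $\Phi$ with respect to a transcendence basis. Since rank bounds are closed conditions, the entries of any $Y$-array over $V_Q$ span at most $\delta+\delta^2$ dimensions.

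Now treat the variables in $R\setminus Q$ as scalars. Over this rational function field, at most $\delta+\delta^2$ of the polynomials $v$ span all of them. By Corollary 1, killing one of them imposes at most $\binom m{<d}$ linear conditions over $\mathbb K$. For large $m$, we have $(\delta+\delta^2)\binom m{<d}<2^m$.

Finally, the space of suitable covectors is invariant under $\mathrm{Aut}(\mathbb K/F)$. So its reduced echelon basis lies over $F$. $\square$

### 5.2. Jets

We pass to infinitely many variables while retaining differentiation.

**Definition 5.** *A* **jet** *of $Y$ consists of an algebraically closed field $K\supseteq F_0$, commuting $F_0$-derivations $\partial_r$ ($r\in\Omega$), and an element $p\in K$. They satisfy $\partial_r^2p=0$, and $\sum_{J\subseteq R}(\partial_Jp)z^J\in Y_R$ for every finite $R\subseteq\Omega$.*

Each member of $Y$ gives a jet over the algebraic closure of $\mathbb C(z)$. Jets are described by first-order axioms in a countable language with sorts $K$ and $\Omega$. We use two standard facts about nonprincipal ultraproducts over $\mathbb N$ [16]. They preserve first-order statements. They also realize every finitely satisfiable countable set of formulas (*saturation*).

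For disjoint $R,A,B\subseteq\Omega$, put

$$h^J_{ab}=\partial_J\partial_a\partial_bp,\qquad H_{ab}=\sum_Jh^J_{ab}z^J,$$

where $J$ ranges over finite subsets of $R$. The set $R$ may be infinite. On each finite subset of $R$, called a *window*, $H$ is a $Y$-array.

For a covector $u$ on $Q$, let $M^J(u)$ be the coordinate of $uH$ at $z^J$. For $r\in R\setminus Q$,

$$\partial_rM^J(u)=M^J(\partial_ru)+M^{J\cup\{r\}}(u),\tag{2}$$

where the last term is omitted if $r\in J$. We use three observations.

- **(O1)** The derivative of a matrix of finite rank has finite rank.
- **(O2)** Suppose that on each window containing $Q$, some nonzero $u$ makes all coordinates satisfy a given linear condition. Then one nonzero $u$ works on all windows. Indeed, the solution spaces are finite-dimensional and shrink as the window grows.
- **(O3)** A nonzero space of covectors that is stable under some derivations contains a nonzero covector killed by them. Take one of minimal support with an entry equal to 1.

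### 5.3. Rank Property of Homogeneous Arrays

An array of a jet is *homogeneous* if its rows and columns are indexed by $\mathbb Q$ and the following holds. Polynomial relations over $F_0$ among finitely many $h^J_{ij}$ are preserved when their row indices, or their column indices, are relabeled in an order-preserving way.

The first part of the next proof is an algebraic analogue of the conditional independence argument for exchangeable arrays [17].

**Proposition 6.** *Let $Y$ be thin with every $(kY)'$ poor. Let $H$ be a homogeneous array on $R$ of a jet of $Y$, and let $S\subseteq R$ be infinite. Then for some nonzero covector $u$ on a finite subset of $S$, every coordinate of $uH$ has finite rank on the indices in $[0,1]$.*

Proof: Call indices in $[0,1]$ *inner* and the others *outer*. Let $F$ be generated over $F_0$ by the $h^J_{ij}$ with $i,j$ outer. For inner $i$ and $j$, let $K_i$ be generated over $F$ by the coefficients in row $i$ and outer columns. Let $L_j$ be generated over $F$ by those in column $j$ and outer rows. These fields are stable under $\partial_r$ for $r\in R$.

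Let $E_i$ be generated over $K_iL_i$ by the coefficients of $H_{ii}$. Relabeling inner indices gives $F$-isomorphisms between corresponding fields. Fix an algebraically closed $\mathbb K\supseteq K$ of larger cardinality.

In any finite relation, we can keep one inner row and one inner column and move all other inner indices outside without changing the order. Smaller ones go just below 0, and larger ones just above 1. We can also move all inner rows or all inner columns outside. Applying these moves to linear relations gives the following.

- **(a)** $E_i$ is linearly disjoint over $K_iL_i$ from the field generated by all entries other than $H_{ii}$.
- **(b)** $K_i$ and $L_j$ are linearly disjoint over $F$, and the fields $K_iL_i$ are jointly linearly disjoint over $F$.
- **(c)** On each window, the outer entries span all entries. So the span has a basis over $F$.

*Step 1: making the entries rational.* Let $\sigma:E_1\to\mathbb K$ be an embedding that fixes $K_1L_1$, and put $v=H_{11}-\sigma H_{11}$. Transport $\sigma$ to embeddings $\sigma_i$ of $E_i$ for infinitely many inner $i$.

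By (a), any finitely many $\sigma_i$ combine into a ring homomorphism that fixes the off-diagonal entries. So replacing each $H_{ii}$ by $\sigma_iH_{ii}$ gives another $Y$-array. The difference of the two is a diagonal $2Y$-array whose diagonal entries are $F$-conjugates of $v$. By Prop. 4, $v\in(2Y)'$ on every window. By (c), $v$ lies in the span of the entries.

Since $(2Y)'$ is poor, Prop. 5 applies to a sufficiently large fixed $Q\subset S$. On each window, it gives a nonzero $u$ over $F$ that kills all these $v$. The coefficients of $uH_{11}$ on the window are then fixed by every $\sigma$, so they lie in $K_1L_1$. By (O2), one $u$ achieves this on all windows.

The space of such $u$ is stable under $\partial_r$ for $r\in R\setminus Q$, by Eqn. (2). By (O3), we may assume $\partial_ru=0$. The coefficients of $uH_{11}$ are now the derivatives $\partial_J\psi$ of a single $\psi\in K_1L_1$, and $\partial_r^2\psi=0$.

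*Step 2: bounding the poles.* By (b), $\mathcal O=K_1\otimes_FL_1$ is a domain with fraction field $K_1L_1$. It is the directed union of the regular Noetherian domains $K'\otimes_FL'$, where $K'$ and $L'$ are finitely generated over $F$. In characteristic zero, the inclusions are faithfully flat with reduced fibres.

Consider the primes $\mathfrak p$ of $\mathcal O$ that are minimal over a height-one prime of one of these subrings. Each $\mathcal O_{\mathfrak p}$ is a union of discrete valuation rings with a common uniformizer, so it is a discrete valuation ring. Pole orders can be computed in any of the subrings whose fraction field contains the element. Hence each element of $K_1L_1$ has bounded pole orders, and an element without poles lies in $\mathcal O$.

Each $\partial_r$ preserves $\mathcal O_{\mathfrak p}$. Suppose that $\partial_r^2x=0$ and that $x$ has a pole of order $\nu\ge1$ at $\mathfrak p$, with uniformizer $\pi$. If $\partial_r\pi$ were a unit, then $\partial_r^2x$ would have a pole of order $\nu+2$. So $\pi$ divides $\partial_r\pi$, and $\partial_rx$ has pole order at most $\nu$. It follows that one number $\nu$ bounds all pole orders of all $\partial_J\psi$.

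*Step 3: removing the poles.* Put $G=uH$, a $kY$-array for some $k$, and suppose $\nu\ge1$. For a prime $\mathfrak p$ as above, let $v$ be the residue of $\pi^\nu G_{11}$. Transport $\mathfrak p$ and $\pi$ to infinitely many inner diagonal positions. Embed their residue fields in $\mathbb K$ so that they are algebraically independent over $F$. By (b), the residue maps combine into a homomorphism $\varphi$.

For $i\ne j$, the map $\varphi$ is injective on the polynomial ring generated by transcendence bases of $K_i$ and $L_j$. The domain $K_i\otimes_FL_j$ is algebraic over that ring, so $\varphi$ is injective on it too. Thus $\varphi$ extends to the coefficients of $G_{ij}$, which lie in $K_iL_j$.

Multiply row $i$ by $\pi_i^\nu$ and apply $\varphi$. The off-diagonal entries vanish, and the diagonal entries become conjugates of $v$. By Prop. 4, $v\in(kY)'$ on every window. By (c), it lies in the span of the entries of $G$.

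Prop. 5 and (O2) give a nonzero covector $u'$ over $F$, on a fresh finite subset of $S$, that kills these residues for all $\mathfrak p$. So $u'G_{11}$ has pole orders at most $\nu-1$. After $\nu$ such rounds, all coefficients of the entry $(1,1)$ lie in $K_1\otimes_FL_1$.

By homogeneity, each coordinate on inner indices is then a finite sum $\sum_sx_s(i)y_s(j)$, which has finite rank. The tensor product of the covectors used is the required one. $\square$

The size of the covector in Prop. 6 depends on the array. Prop. 7 removes this dependence.

**Proposition 7.** *Let $Y$ be thin with every $(kY)'$ poor. There is a $d$ such that, for every homogeneous array $H$ of a jet of $Y$ on a set $R$ and every $d$-set $Q\subseteq R$, some nonzero covector $u$ on $Q$ gives all coordinates of $uH$ finite rank.*

Proof: Call $Q$ *bad* if it has no such covector. Subsets of bad sets are bad. We first show that badness has bounded witnesses.

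Let $|Q|=m$, and let $N_t$ be the space of $u$ such that $M^J(u)$ has finite rank whenever $|J|\le t$. By Eqn. (2) and (O1), a covector $u\in N_t$ lies in $N_{t+1}$ exactly when all $\partial_ru$ lie in $N_t$. So once two consecutive spaces agree, the chain is constant. If $Q$ is bad, there are therefore $2^m$ sets $J$, each of size at most $2^m$, such that only $u=0$ gives all the corresponding $M^J(u)$ finite rank.

For each $h$, the $(h+1)$-minors of these matrices are forms in $u$ without a common nonzero root. A basis of their span has size bounded in terms of $m$ and $h$. So the minors in some $n\times n$ subarray already have no common nonzero root, where $n=n(m,h)$. By homogeneity and the Nullstellensatz, this holds in every $n\times n$ subarray.

If bad sets of all sizes existed, take an ultraproduct of the examples, keeping the index set $\mathbb Q$. The witnesses above are first-order. We obtain a homogeneous array and an infinite set $S$ such that every nonzero covector on a finite subset of $S$ leaves a coordinate of infinite rank on $[0,1]$. This contradicts Prop. 6. $\square$

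### 5.4. Richness of Derived Classes

Proof of Theorem 3: Suppose that every $(kY)'$ is poor. For each $m$, choose $p_m\in Y_{S_m\cup B_m}$ that shatters the $m$-set $S_m$. For $Q\subseteq S_m$, the matrix $(\partial_I\partial_Jp_m)$ with $I\subseteq Q$ and $J\subseteq B_m$ has independent rows. By Prop. 1, the columns with $|J|\le|Q|$ already show this.

The ultraproduct is therefore a jet on $\Omega=S\sqcup B$, with $S$ infinite, such that

$$\text{the rows of }(\partial_I\partial_Jp)_{I\subset S,\;J\subset B}\text{ are linearly independent.}\tag{3}$$

Here $I$ and $J$ are finite. On a window $R\subset\Omega$, let $H$ have rows $S\setminus R$ and columns $B\setminus R$. Deleting finitely many rows or columns affects none of the rank properties below.

*Step 1: making the coordinates tame.* Call a scalar matrix *tame* if, for every ultrafilter $\mathcal U$ on its columns, its rows span a finite-dimensional space modulo the functions that vanish on a set of $\mathcal U$. Tameness is a linear condition.

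Take $d$ from Prop. 7, and fix $Q\subset S$ of the size given by Prop. 5. On a window $R\supseteq Q$, let $u$ be the covector of Prop. 5. Suppose that a coordinate $\ell H$ of $uH$ is not tame, where $\ell$ is a functional on $V_R$.

Take $n$ rows that are independent modulo some $\mathcal U$. We can choose $n$ columns successively so that all minors are nonzero, because each new minor is a nontrivial combination of these rows evaluated at the new column. As $n$ is arbitrary, Ramsey's theorem and saturation give a subarray that is homogeneous on $R$ and on which $\ell H$ has infinite rank.

The functionals $\ell'$ such that $\ell'H$ has finite rank on this subarray form a subspace that excludes $\ell$. Choose $v$ killed by all of them with $\ell(v)\ne0$. Then $v$ lies in the span of the entries, and by Prop. 7 it shatters no $d$-set. So $uv=0$, contradicting $\ell(v)\ne0$.

By (O2), one nonzero $u$ makes all coordinates of $G=uH$ tame.

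*Step 2: making the ranks finite.* Put $Z=2^{|Q|}Y$ and fix a window disjoint from $Q$. Let $W$ be the span of the entries of $G$, and let $W_0$ be the span of $W\cap(2Z)'$. We claim that the coordinates of $G$ modulo $W_0$ have finite rank.

Let $\mathcal U$ be a nonprincipal ultrafilter on the columns. By tameness, there are a map $y$ from columns to some $K^s$ and linear maps $\Lambda_a$ such that each row satisfies $G_{ab}=\Lambda_ay(b)$ on a set of $\mathcal U$. Choose $B'\in\mathcal U$ so that the Zariski closure $X$ of $y(B')$ is minimal. Put $\tilde G_{ab}=\Lambda_ay(b)$ for $b\in B'$.

Any finitely many rows of $G$ and $\tilde G$ agree on a subset of $B'$ in $\mathcal U$. The image of that subset stays dense in $X$ after any finite deletion. Taking closures one column at a time shows that $\tilde G$ is a $Z$-array with entries in $W$. So $G-\tilde G$ is a $2Z$-array, and each of its rows vanishes on a set of $\mathcal U$.

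Suppose that every set of $\mathcal U$ contained a column with an entry of $G-\tilde G$ outside $(2Z)'$. We could then select such entries $(a_j,b_j)$ successively, with rows $a_1,\dots,a_{j-1}$ vanishing at $b_j$. This contradicts Prop. 4. Hence $G\equiv\tilde G$ modulo $W_0$ on some set of $\mathcal U$, where the ranks are therefore finite.

A principal ultrafilter trivially contains a set of finite rank as well. By compactness, finitely many sets of finite rank cover the columns. This proves the claim.

Since $(2Z)'$ is poor, Prop. 5 gives a nonzero covector on a fixed $Q'\subset S\setminus Q$ that kills $W_0$. By (O2), some nonzero $u^*$ on $Q^*=Q\cup Q'$ gives all coordinates of $u^*H$ finite rank on all windows.

*Step 3: the contradiction.* By Eqn. (2), (O1) and (O3), we may assume $\partial_ru^*=0$ for $r\notin Q^*$. Put $p^*=\sum_Iu^*_I\partial_Ip$ and $A=S\setminus Q^*$. The matrix $(\partial_a\partial_bp^*)_{a\in A,b\in B}$ has some finite rank $h$.

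Let $f=(\partial_ap^*)_{a\in A}$. Choose an $h$-set $B_0\subset B$ such that the vectors $\partial_bf$ ($b\in B_0$) span all $\partial_bf$. Differentiating these linear relations shows that $\mathrm{span}\{\partial_Jf:J\subseteq B_0\}$ is stable under every $\partial_b$. So $(\partial_a\partial_Jp^*)_{a,J}$ has rank at most $2^h$.

The same argument on the side of $A$ bounds the rank of $(\partial_I\partial_Jp^*)_{I\subset A,J\subset B}$ by $2^{2^h}$. But its infinitely many rows are independent by Eqn. (3). $\square$

## 6. Hardness of Inference with Exponential Cut Rank

Take disjoint $n$-sets $A_s=\{a_{s,i}\}$ and $B_s=\{b_{s,j}\}$ for $s=1,\dots,t$. Let $C_t(p)$ be the table of coefficients of $\prod_sz_{a_{s,i_s}}z_{b_{s,j_s}}$ in $p$. Iterating Theorem 3 gives $t$ equality constraints at a cost independent of $n$.

**Proposition 8.** *For every rich class $Y$ and every $t$, there is a $\kappa$ such that, for all $n$, the table $\prod_{s\le t}[i_s=j_s]$ lies in the closure of $C_t(\kappa Y)$.*

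Proof: By Prop. 2, we may assume that $Y$ is thin. Theorem 3 gives thin rich classes $Y^{(0)}=Y$ and $Y^{(t+1)}=(k_tY^{(t)})'$. Put $\kappa_t=k_0\cdots k_{t-1}$. We show by induction that $v\prod_{s\le t}[i_s=j_s]$ lies in the closure of $C_t(\kappa_tY)$ for every $v\in Y^{(t)}$.

The case $t=0$ is trivial. If $v\in Y^{(t+1)}$, then $\mathrm{diag}(v,\dots,v)$ is a limit of arrays of sums of $k_t$ members of $Y^{(t)}$. Apply the inductive hypothesis to each summand, and use linearity of coefficient extraction.

Finally take $v=1$, which belongs to every rich class. $\square$

**Theorem 4.** *Let $\mathcal M$ be hereditary with $r(n)$ not polynomially bounded. If the network polynomials of its one-finding networks have arithmetic circuits of size polynomial in $N$, then Hypothesis P is false.*

Proof: Let the circuits have size $O(N^\gamma)$ with $\gamma\ge1$. By Theorem 1, $Y=Y^{\mathcal M}$ is rich. Fix $g\ge2$ and put $t=\binom g2$.

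Build a forest with $n$-valued roots $x_1,\dots,x_g$ that have tables $U_s$. For each pair $s<s'$, add an $n$-valued child $y_{ss'}$ of $x_s$ with table $W_{ss'}$. For the same pair, give $n$ children to $y_{ss'}$ and $n$ children to $x_{s'}$. These $2tn$ children are the causes of the finding. For fixed $g$, the size is $O(n^2)$.

Consider a polynomial $p$ of the form (1) on these causes. For the $i$th cause in a group, set its table to its vector $\beta$ when its parent has value $i$, and to its vector $\alpha$ otherwise. The network polynomial specializes to

$$\Gamma(p)=\sum_{x,y}\ \prod_sU_s(x_s)\prod_{s<s'}W_{ss'}(x_s,y_{ss'})\cdot C_t(p)\big[(y_{ss'},x_{s'})_{s<s'}\big].$$

The map $\Gamma$ is linear. So $\Gamma(p)$ has border complexity $O(\kappa n^{2\gamma})$ for every $p\in\kappa Y$. By Prop. 8, the clique polynomial

$$\sum_{x_1,\dots,x_g}\ \prod_sU_s(x_s)\prod_{s<s'}W_{ss'}(x_s,x_{s'})\tag{4}$$

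has border complexity $O(n^{2\gamma})$. The implied constant depends on $g$, but the exponent does not.

Now split the rows of an $m\times m$ matrix into $g$ equal blocks, padding if necessary. Let $x_s$ range over the sets of $m/g$ columns, so that $n\le(3g)^{m/g}$. Let $U_s(x_s)$ be the permanent of block $s$ on the columns $x_s$, and let $W_{ss'}$ indicate disjointness. Then (4) is the permanent of the matrix.

Dynamic programming computes each $U_s(x_s)$ in $2^{m/g}m^{O(1)}$ operations. So the permanent has border complexity $O\big((3g)^{2\gamma m/g}m^{O(1)}\big)$. For any $\varepsilon>0$, this is $O(2^{\varepsilon m})$ once $g$ is large. $\square$

Theorems 1, 2 and 4 combine into the dichotomy.

**Corollary 2.** *Assume Hypothesis P. For a hereditary family $\mathcal M$, the following are equivalent.*

1. *The cut rank $r(n)$ is polynomially bounded.*
2. *$r(n)<2^{\lfloor n/9\rfloor}$ for some $n$.*
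3. *At each fixed skeleton treewidth, $\mathcal M$-modeled BNs have MFs with junction trees of polynomial size.*
4. *One-finding networks have arithmetic circuits of polynomial size.*

*In statement 3, we require that the MF of each member of $\mathcal M$ not depend on the explicit entries, and that the junction tree support all values of those entries.*

Proof: Theorem 1 gives the equivalence of 1 and 2. Theorem 2 gives 3 from 1, since an explicit table can be factorized by copying the joint value of its variables along its subtree. Propagation gives 4 from 3, and Theorem 4 gives 1 from 4. $\square$

## 7. Classification of NAT Topologies

A NAT is a tree of direct and dual gates that alternate in type, each with at least two inputs [1, 18]. Its semantics can be stated as follows. Fix an active value $e^j$. An inactive cause emits $\bot$. An active cause independently emits 1 with its single-causal probability of $e\ge e^j$, and 0 otherwise. A direct gate emits the AND of its inputs other than $\bot$, a dual gate emits their OR, and either emits $\bot$ if there are none. Then $P(e\ge e^j|c_1,\dots,c_n)$ is the probability that the last gate emits 1.

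A gate is *terminal* if all its inputs are causes.

**Theorem 5.** *Let $\mathcal M$ be the hereditary family generated by all NAT models with at most $q$ values per variable and topologies in a set $\mathcal T$. Its cut rank is polynomially bounded if and only if the number of terminal gates is bounded on $\mathcal T$.*

Proof: Suppose that there are at most $\ell$ terminal gates. Split the gates into at most $2\ell$ paths, each starting at a terminal gate or at a gate with several gate inputs.

Each cause on a path acts on the running value by one of five maps: the identity, a constant 0 or 1, or replacement of $\bot$ by 0 or 1. Their composite is the last constant map if there is one, and otherwise the first non-identity map, if any. These composites determine the output.

A set $A$ of causes splits the causes on each path into at most $2|A|+1$ runs, each inside or outside $A$. Specifying the composite and the run that decides it is the conjunction of a condition on $A$ and a condition on its complement. So the rank across $A$ is at most $(10|A|+5)^{2\ell}$. Independent noise and summing out causes preserve this bound. Passing from $e\ge e^j$ to $e=e^j$ at most doubles it.

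Conversely, suppose that the number is unbounded, and take all variables binary. By Ramsey's theorem, for each $m$ some topology has $m$ terminal gates of one type whose paths meet pairwise at gates of one type. Keep two causes of each such terminal gate, with single-causal probability $1/2$.

If the two types agree, also fix one active cause that reaches the successor of each chosen gate through another input. Give it probability 1 if that successor is direct, and 0 if it is dual. Fix all remaining causes as inactive.

The NAT now acts as a single gate on $m$ independent branches. This gate is decided by an input 0 if it is direct, and by an input 1 if it is dual. As a function of its two causes, the probability that a branch avoids the deciding value is

$$\begin{pmatrix}1&1/2\\1/2&3/4\end{pmatrix}\text{ if the types differ,}\qquad\begin{pmatrix}0&1/2\\1/2&1/4\end{pmatrix}\text{ if they agree.}$$

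Both matrices are nonsingular. For one value of $e$, the CPT is the $m$th Kronecker power of this matrix, up to a term of rank one. Hence $r(2m)\ge2^m-1$. $\square$

Under Hypothesis P, the savings observed in [1] therefore cannot be turned into polynomial-size circuits for all NAT-modeled BNs of bounded skeleton treewidth. Such a guarantee holds exactly when the number of terminal gates is bounded, however deep the NATs are.

## 8. Conclusion

For hereditary families of local models over bounded domains, we showed that cut rank is either polynomial or exponential. In the first case, MF makes inference efficient on every skeleton of bounded treewidth. In the second case, under Hypothesis P, no polynomial-size arithmetic circuits exist even for a forest with one finding. Within this setting, MF succeeds whenever any arithmetic method does.

Our hardness bound is superpolynomial and conditional, and it uses forest variables with growing domains. It remains open whether an exponential bound holds, and whether the exponent $n/9$ in Theorem 1 can be raised to $n/2$.
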